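# Bounded variation of the velocity in nonconvex problems of the calculus of variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integral $\int (f(x)+g(\dot x))\,dt$ on curves in $R^n$ with fixed ends. The function $f$ is of class $C^2$, and its second derivative is negative on the directions orthogonal to its gradient. The function $g$ is only Borel and bounded below. We prove that the velocity of every Lipschitz minimizer has locally bounded variation outside at most $n+1$ instants. The estimate depends on the Lipschitz constant but not on $g$. The hypothesis on $f$ is equivalent to an inequality, uniform in $g$, that controls the oscillations of a bounded velocity by the excess of the cost. If $g$ is finite only on a finite set, or is smooth and superlinear with nondegenerate wells, we also bound the number of corners. For $n\ge2$ exceptional instants do occur, and the exponents in our estimates are optimal.

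Mathematics Subject Classification numbers: 49N60, 49J05, 49J30

## 1 Introduction

Let $f:R^n\to R$ be twice continuously differentiable, and let $g:R^n\to R\cup\{+\infty\}$ be a Borel function bounded below. We study the problem

$$
J(x)=\int_a^b\big(f(x(t))+g(\dot x(t))\big)dt\to\inf,\qquad x(a)=A,\quad x(b)=B, \tag{1}
$$

in the class of absolutely continuous curves.

For $n=1$, Smirnov [13] proved that (1) has a solution if $f''<0$ at the critical points of $f$. He assumed that $g$ is smooth and coercive and that the Hamiltonian has at most two points of maximum, both nondegenerate. Imposed on every straight line of $R^n$, his hypothesis on $f$ becomes

$$
\nabla^2f(x)[h,h]<0\quad\text{whenever}\quad h\ne0\ \text{ and }\ \langle\nabla f(x),h\rangle=0. \tag{S}
$$

This is a classical strong form of quasiconcavity [3]. It does not imply concavity.

We show that (S) yields a regularity theory for problem (1) in every dimension. Regularity of the velocity is usually derived from strict convexity of $g$. Here it comes from $f$ alone, and the main estimates hold for all $g$ with the same constant, given a bound on the speed. As far as we know, they are new even for convex $g$.

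The proofs rest on one comparison. We divide two copies of the velocities of a curve between two competitors, so that the terms containing $g$ cancel when the costs are added. The competitors deviate from the curve in almost opposite directions. We then change their time scales, giving more time to the one on which $f$ is smaller to first order. By (S), the total cost decreases by a quantity quadratic in the deviation. If the velocity oscillates strongly in $n+2$ separate places, a large deviation can be produced cheaply while the boundary conditions are kept.

Earlier work on (1) without convexity concerns mostly existence. Cellina and Colombo [6] proved it for concave $f$ in any dimension. The scalar case is treated under weak hypotheses in [5, 10]. Visintin [15] showed that weak convergence to an extreme value is strong, and Theorem 1 is a quantitative statement of this kind.

A bound on the number of switchings for a class of analytic systems with one input is due to Sussmann [14]. Boarotto and Sigalotti [4] proved that time optimal controls of generic systems with one input are smooth outside a countable set. Piecewise regular extremals of scalar double-well Lagrangians are studied in [2].

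The principle that too many switchings produce a negative second variation is that of Agrachev and Gamkrelidze [1]. Changes of time are used in nonconvex problems in [7, 11, 13]. Our use of the antipodal theorem to meet finitely many constraints follows Hobby and Rice [12].

We write $\langle\cdot,\cdot\rangle$ for the scalar product, $z^{(l)}$ for the components of a vector $z$, and $g^{**}$ for the closed convex envelope of $g$. For an open interval $I$, $\mathrm{Var}(\dot x;I)$ is the total mass on $I$ of the distribution $\ddot x$. It is $+\infty$ if $\ddot x$ is not a finite measure on $I$. A *corner* is an instant at which $\dot x$ has different one-sided essential limits.

## 2 Main results and examples

Let $Q\subset R^n$ be compact and let $M,T>0$. A curve $x:[a,b]\to R^n$ is *of class* $(Q,M,T)$ if

$$
x([a,b])\subset Q,\qquad |\dot x|\le M\ \text{ a.e.},\qquad b-a\le T,\qquad J(x)<\infty .
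$$

Its *excess* is $\varepsilon(x)=J(x)-\inf J$, where the infimum is taken over the curves on $[a,b]$ with the same ends.

**Theorem 1** *The following conditions on $f$ are equivalent:*

1. *condition (S) holds;*
2. *for every $(Q,M,T)$ there is a constant $C$ such that, for every $g$ and every curve $x$ of class $(Q,M,T)$,*

$$
\int_a^{b-s}|\dot x(t+s)-\dot x(t)|\,dt\le C\big(s^2+\varepsilon(x)\big)^{1/3},\qquad 0<s<b-a. \tag{2}
$$

*If $n\ge2$, the exponent $1/3$ cannot be increased for any $f$.*

Thus minimizing sequences with bounded speed cannot oscillate, and the direct method applies without convexification.

**Corollary 1** *Assume that (S) holds and that $g$ is lower semicontinuous. Assume also one of the following:*

1. *the set $\{g<\infty\}$ is bounded, and some admissible curve has finite cost;*
2. *$g$ is finite, $g(u)/|u|\to\infty$ as $|u|\to\infty$, and $f$ is bounded below.*

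*Then (1) has a solution and all its solutions are Lipschitz. Every minimizing sequence with uniformly bounded velocities has a subsequence converging strongly in $W^{1,1}$ to a solution.*

The next theorem is the main result. It says that the whole acceleration of a solution is controlled by its component along $\nabla f$. This component is the distribution

$$
\omega=\frac{d}{dt}\langle\nabla f(x),\dot x\rangle-\nabla^2f(x)[\dot x,\dot x].
$$

**Theorem 2** *Assume that (S) holds. For every $(Q,M,T)$ there is a constant $C$, independent of $g$, with the following property. If $x$ is a solution to (1) of class $(Q,M,T)$, then $\omega$ is a nonnegative measure on $]a,b[$ of mass at most $C$. Moreover, there is a nonempty set $\Sigma\subset[a,b]$ of at most $n+1$ points such that*

$$
\mathrm{dist}(I,\Sigma)\,\mathrm{Var}(\dot x;I)^2\le C\,\omega(I) \tag{3}
$$

*for every open interval $I\subset\,]a,b[$ at positive distance from $\Sigma$. In particular,*

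$$
\mathrm{Var}(\dot x;I)\le C\,\mathrm{dist}(I,\Sigma)^{-1/2}, \tag{4}
$$

*and at every corner $t\notin\Sigma$ the jump $W=\dot x(t+)-\dot x(t-)$ satisfies*

$$
\mathrm{dist}(t,\Sigma)\,|W|^2\le C\,\langle\nabla f(x(t)),W\rangle. \tag{5}
$$

For a scalar Lagrangian $f+g$, the transversality hypothesis of [13, Theorem 1] reads $f'(x)W\neq0$. By (5), its vector form holds automatically at the corners of a solution outside $\Sigma$, with an explicit margin.

For the usual classes of nonconvex integrands, corners cannot accumulate even at $\Sigma$.

**Theorem 3** *Assume that (S) holds, together with one of the following:*

1. *$g$ is finite exactly on a finite set $U$;*
2. *$g\in C^2(R^n)$, $g(u)/|u|\to\infty$ as $|u|\to\infty$, and $\nabla^2g(u)$ is positive definite whenever $g(u)=g^{**}(u)$.*

*Then for every $(Q,M,T)$ there is a number $N$ such that every solution to (1) of class $(Q,M,T)$ is piecewise $C^2$ and has at most $N$ corners. In the first case $N$ depends on $g$ only through $U$.*

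No restriction is placed on the number of velocities at which the Hamiltonian attains its maximum. Some hypothesis on $g$ is needed, however.

**Theorem 4** *Let $n\ge2$, let $f$ be nonconstant, and let $\alpha>2$. Then there are $r>0$, boundary data on $[-r,r]$, and a lower semicontinuous $g$, finite exactly on a countable compact set, such that (1) has a unique solution, and its velocity has a jump of length at least $2$ at each instant $\pm rm^{-\alpha}$, $m\ge2$.*

For this solution the variation on $]\delta,2\delta[$ is of order $\delta^{-1/\alpha}$. Hence the set $\Sigma$ cannot be omitted from Theorem 2, and the exponent $1/2$ in (4) cannot be lowered.

Here are some examples. Every function $f(x)=\varphi(|x|^2)$ with $\varphi\in C^2$ and $\varphi'<0$ satisfies (S). So Corollary 1 and Theorem 2 apply in every dimension to the two Lagrangians

$$
\frac1{1+|x|^2}+\big(1-|\dot x|^2\big)^2,\qquad \frac1{1+|x|^2}+\sum_{l=1}^n\big(1-(\dot x^{(l)})^2\big)^2 .
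$$

Both are vector versions of an example in [13]. The first has a sphere of wells. The second has $2^n$ wells, and Theorem 3 applies to it.

Now let $f>0$ satisfy (S), let $U$ be compact, and consider the time optimal problem

$$
\Theta\to\inf,\qquad \frac{dx}{d\theta}=\frac{u}{f(x)},\quad u\in U,\qquad x(0)=A,\quad x(\Theta)=B .
$$

With $dt=d\theta/f(x)$ we have $\dot x=u$ and $\Theta=\int f(x)dt$. An optimal trajectory therefore solves (1), where $g=0$ on $U$ and $g=+\infty$ elsewhere. Every optimal control thus has locally bounded variation outside at most $n+1$ instants. If $U$ is finite, the number of switchings is uniformly bounded over optimal trajectories of bounded duration in a compact set.

## 3 Comparison with two curves

In this section (S) holds, and $x$ is a curve of class $(Q,M,T)$ with $\varepsilon=\varepsilon(x)<\infty$. Until the end of the proof of Theorem 2, the letters $c$ and $C$ denote positive constants depending only on $f,Q,M,T$.

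A *mixture* is a finite family of bounded measurable velocities $u_i(t)$, with $g(u_i(\cdot))$ integrable, and measurable weights $\lambda_i(t)\ge0$ with sum $1$. We require that the curve $y(t)=A+\int_a^t\sum\lambda_iu_i$ end at $B$. The cost of the mixture is $\int_a^b\big(f(y)+\sum\lambda_ig(u_i)\big)dt$.

**Lemma 1** *For every mixture there are admissible curves with uniformly bounded velocities that converge uniformly to $y$ and whose costs converge to the cost of the mixture. In particular, this cost is at least $\inf J$.*

*Proof.* Divide $[a,b]$ into short intervals. By Lyapunov's convexity theorem, each of them, say $I$, has a measurable partition $(E_i)$ such that

$$
\sum_i\int_{E_i}(u_i,g(u_i))\,dt=\int_I\sum_i\lambda_i\,(u_i,g(u_i))\,dt .
$$

The curve with velocity $u_i$ on $E_i$ agrees with $y$ at the division points and has the same integral of $g$ as the mixture. Let the mesh tend to zero. □

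For $s\ge0$ and $t\in[a,b-s]$ put

$$
P(t)=\int_a^t\nabla f(x(\tau))d\tau,\qquad w_s(t)=\dot x(t+s)-\dot x(t),\qquad e_s(t)=\langle P(t+s)-P(t),w_s(t)\rangle .
$$

Functions defined on $[a,b-s]$ are extended by zero.

**Lemma 2** *We have $\int_a^{b-s}|e_s|\,dt\le C(s^2+\varepsilon)$. If $\varepsilon=0$, then $e_s\ge0$ a.e.*

*Proof.* The function $P(t+s)-P(t)$ and its derivative are bounded by $Cs$. The function $w_s$ is the derivative of $x(t+s)-x(t)$, which is bounded by $Ms$. Integration by parts gives $\int e_s\le Cs^2$.

Let $Z=\{e_s<0\}$ and $0<\theta\le1/2$. Form a mixture by giving the weight $\theta 1_Z(t)$ to $\dot x(t+s)$, the weight $\theta1_Z(t-s)$ to $\dot x(t-s)$, and the remaining weight to $\dot x(t)$. The integral of $g$ is unchanged. The new curve is $x+q$, where

$$
q(t)=\theta\int_{t-s}^t1_Zw_s,\qquad q(a)=q(b)=0,\qquad |q|\le2M\theta s .
$$

By Fubini's theorem, $\int\langle\nabla f(x),q\rangle=\theta\int_Ze_s$. Lemma 1 and Taylor's formula give

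$$
-\varepsilon\le\theta\int_Ze_s+C\theta^2s^2 .
$$

The choice $\theta=1/2$ proves the first assertion. Letting $\theta\downarrow0$ proves the second. □

Condition (S) and the compactness of $Q$ and of the unit sphere show that, for a large $\Lambda$, the form $\frac12\nabla^2f(z)[h,h]-\Lambda\langle\nabla f(z),h\rangle^2$ is negative definite uniformly in $z\in Q$. This is Finsler's lemma. Hence there are $\mu,\rho>0$ such that

$$
f(z+h)\le f(z)+\langle\nabla f(z),h\rangle+\Lambda\langle\nabla f(z),h\rangle^2-\mu|h|^2,\qquad z\in Q,\ |h|\le\rho. \tag{6}
$$

Given $\xi\in L^1([a,b];R^n)$, define $h$ and $\nu$ by the linear Cauchy problem

$$
\dot h=\xi+\nu\dot x,\qquad \nu=-4\Lambda\langle\nabla f(x),h\rangle,\qquad h(a)=0. \tag{7}
$$

We call $\xi$ *balanced* if

$$
h(b)=0,\qquad\int_a^b\nu\,dt=0. \tag{8}
$$

These are $n+1$ continuous linear conditions on $\xi$.

**Lemma 3** *There is $\kappa_0>0$, depending only on $f,Q,M,T$, with the following property. Consider finitely many numbers $s_j\in[0,\bar s]$ and measurable functions $\psi_j:[a,b-s_j]\to R$. Assume that*

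1. *$\sum_j\big(|\psi_j(t)|+|\psi_j(t-s_j)|\big)\le1/2$ a.e.;*
2. *$\kappa:=\sum_j\int|\psi_jw_{s_j}|\,dt\le\kappa_0$;*
3. *$\xi=\sum_j\psi_jw_{s_j}$ is balanced.*

*Then*

$$
\mu\int_a^b|h|^2dt\le2\varepsilon+\sum_j\int|\psi_j|\,e_{s_j}\,dt+C\bar s\kappa^2. \tag{9}
$$

*Proof.* Gronwall's inequality gives $|h|\le C\kappa$. Choose $\kappa_0$ so small that $|\nu|\le1/2$ and $|h|+\kappa\le\rho$. Write $\psi_j^\pm=\max(\pm\psi_j,0)$.

We define two mixtures, one for each sign, in terms of a parameter $\tau\in[a,b]$. At the parameter $\tau$, give

- the mass $\psi_j^\pm(\tau)$ to the velocity $\dot x(\tau+s_j)$;
- the mass $\psi_j^\mp(\tau-s_j)$ to the velocity $\dot x(\tau-s_j)$;
- the rest of the total mass $1\pm\nu(\tau)$ to the velocity $\dot x(\tau)$.

The last mass is nonnegative by assumption 1. The time is $t^\pm(\tau)=a+\int_a^\tau(1\pm\nu)$, and the weights are the masses divided by $1\pm\nu$. By (8), $t^\pm$ is a bi-Lipschitz map of $[a,b]$ onto itself.

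By (7), the position at the parameter $\tau$ is $x(\tau)+k^\pm(\tau)$, where

$$
k^\pm=\pm h+q^\pm,\qquad q^\pm(\tau)=\sum_j\int_{\tau-s_j}^\tau\psi_j^\mp w_{s_j}.
$$

Both $h$ and $q^\pm$ vanish at $b$, so the two mixtures end at $B$. The function $q=|q^+|+|q^-|$ satisfies $q\le\kappa$ and $\int q\le\bar s\kappa$. Hence $\int q^2\le\bar s\kappa^2$.

The contributions of $g$ to the two costs are

$$
\int_a^b(1\pm\nu)g(\dot x)\,d\tau\ \pm\ \sum_j\int\psi_j(\tau)\big(g(\dot x(\tau+s_j))-g(\dot x(\tau))\big)d\tau .
$$

Their sum is $2\int g(\dot x)$. Therefore Lemma 1 gives

$$
-2\varepsilon\le\int_a^b\sum_\pm(1\pm\nu)\big(f(x+k^\pm)-f(x)\big)d\tau. \tag{10}
$$

We estimate the integrand by (6). Put $\beta=\langle\nabla f(x),h\rangle$, so that $\nu=-4\Lambda\beta$. The linear terms give

$$
\begin{aligned}
\sum_\pm(1\pm\nu)\langle\nabla f,k^\pm\rangle
&=\langle\nabla f,q^++q^-\rangle-8\Lambda\beta^2-4\Lambda\beta\langle\nabla f,q^+-q^-\rangle\\
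&\le\langle\nabla f,q^++q^-\rangle-4\Lambda\beta^2+Cq^2 .
\end{aligned}
$$

For the quadratic terms we have

$$
\Lambda\langle\nabla f,k^\pm\rangle^2-\mu|k^\pm|^2\le2\Lambda\beta^2-\frac\mu2|h|^2+Cq^2 .
$$

The factors $1\pm\nu$ are positive and have sum $2$. So the terms in $\beta^2$ cancel, and the integrand in (10) is at most

$$
\langle\nabla f,q^++q^-\rangle-\mu|h|^2+Cq^2 .
$$

Finally, $\int\langle\nabla f,q^++q^-\rangle=\sum_j\int|\psi_j|e_{s_j}$ by Fubini's theorem. □

**Lemma 4** *Let $\xi$ be balanced, let $I\subset[a,b]$ be an interval, and let $0<\delta\le T$. Assume that $\xi$ vanishes a.e. on $\{t:0<\mathrm{dist}(t,I)<\delta\}$. Then*

$$
\delta\,\Big|\int_I\xi\,dt\Big|^2\le C\int_a^b|h|^2dt .
$$

*Proof.* Let $t_1,t_2$ be the ends of $I$. On the part of $[a,b]\setminus I$ adjacent to $t_i$ and within distance $\delta$ of it, we have $|\dot h|\le C|h|$. Hence $|h|\ge c|h(t_i)|$ there. If this part reaches $a$ or $b$, then $h(t_i)=0$. Otherwise it has length $\delta$. In both cases $\delta|h(t_i)|^2\le C\int|h|^2$. By (7),

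$$
\Big|\int_I\xi\Big|\le|h(t_1)|+|h(t_2)|+C\int_a^b|h| .
$$

It remains to apply the Cauchy–Schwarz inequality. □

We shall take $\psi_j$ proportional to $w^{(l)}/|w|$, understood as $0$ where $w=0$. Since $\sum_l(w^{(l)})^2/|w|=|w|$, every $w\in L^1(I;R^n)$ admits an index $l$ such that

$$
\Big|\int_I\frac{w^{(l)}}{|w|}\,w\,dt\Big|\ge\frac1n\int_I|w|\,dt. \tag{11}
$$

## 4 Proof of Theorem 1

Assume (S). We may suppose that $\varepsilon<\infty$. Put $w=w_s$ and $\delta=(s^2+\varepsilon)^{1/3}$, so that $s\le\delta^{3/2}$. We shall fix a large constant $K$ and then a small constant $\delta_0\le T$. The left side of (2) is at most $2MT$, so only the case $\delta\le\delta_0$ needs proof.

Suppose that

$$
\int_a^{b-s}|w|\,dt>(n+2)(K+2M)\delta. \tag{12}
$$

An interval of length $\delta$ contributes at most $2M\delta$ to this integral. Moving from left to right, we find $n+2$ intervals $I_j\subset[a,b-s]$, at mutual distances at least $\delta$, with $\int_{I_j}|w|=K\delta$. Choose $l_j$ for $I_j$ as in (11) and put

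$$
s_j=s,\qquad\psi_j=\frac{c_j}4\,\frac{w^{(l_j)}}{|w|}\,1_{I_j}.
$$

There are $n+2$ coefficients $c_j$ and $n+1$ conditions (8). Hence we can make $\xi$ balanced with $\max|c_j|=1$. We have $\kappa\le(n+2)K\delta$, so Lemma 3 applies if $\delta_0$ is small.

Apply Lemma 4 to an interval $I_j$ with $|c_j|=1$. Together with (9) and Lemma 2 this yields

$$
K^2\delta^3\le C\big(s^2+\varepsilon+sK^2\delta^2\big)\le C\delta^3\big(1+K^2\delta^{1/2}\big).
$$

This is impossible if $K^2>2C$ and $K^2\delta_0^{1/2}\le1$. Thus (12) is false, and (2) follows.

Conversely, let $x_0$ be a point and $v$ a unit vector with $\langle\nabla f(x_0),v\rangle=0$. Put $g(\pm v)=0$ and $g=+\infty$ elsewhere. Take $[a,b]=[0,r]$ with $r\le1$, and $A=B=x_0$. Every curve of finite cost lies on the segment with ends $x_0\pm rv$. Consequently

$$
\inf J\ge rf(x_0)-\eta(r),
$$

where $\eta(r)=O(r^3)$. If $\nabla^2f(x_0)[v,v]\ge0$, then $\eta(r)=o(r^3)$.

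Let $\dot x$ alternate between $v$ and $-v$ on $2m$ intervals of length $s=r/(2m)$. The left side of (2) equals $2(r-s)$, and $J(x)\to rf(x_0)$ as $m\to\infty$. So (2) implies $2r\le C\eta(r)^{1/3}$ for all small $r$. This forces $\nabla^2f(x_0)[v,v]<0$, which is (S).

For $n\ge2$ such a vector $v$ always exists. Since $\eta(r)=O(r^3)$, the same example excludes every exponent larger than $1/3$. □

*Proof of Corollary 1.* Consider a minimizing sequence with uniformly bounded velocities. By (2) and the Kolmogorov–Riesz criterion, the velocities are relatively compact in $L^1$. By Fatou's lemma, the limit of a convergent subsequence solves (1). In the first case this completes the proof.

In the second case we must produce such a sequence. The problem with $g^{**}$ in place of $g$ has a solution $y$ by Tonelli's theorem. All its solutions are Lipschitz, because its Lagrangian is autonomous, locally Lipschitz, and convex and superlinear in the velocity [8]. There are finitely many measurable weights $\lambda_i$ and velocities $u_i$ such that

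$$
\dot y=\sum\lambda_iu_i,\qquad g^{**}(\dot y)=\sum\lambda_ig(u_i)
$$

(see [9, Chapter IX]). Each $u_i$ of positive weight maximizes $\langle p,u\rangle-g(u)$ for any $p\in\partial g^{**}(\dot y)$. These vectors $p$ are bounded, so the $u_i$ and $g(u_i)$ can be taken bounded. Lemma 1 gives the required sequence and shows that the two problems have the same infimum. Hence every solution to (1) also solves the convexified problem and is Lipschitz. □

## 5 Proof of Theorems 2 and 3

*Proof of Theorem 2.* Here $\varepsilon=0$. By Lemma 2, the functions $s^{-2}e_s$ are nonnegative and have integrals at most $C$. For $\varphi\in C_c^\infty(]a,b[)$ and small $s$, integration by parts gives

$$
\int\varphi\,\frac{e_s}{s^2}\,dt=-\int\Big\langle\frac d{dt}\Big(\varphi\,\frac{P(t+s)-P(t)}s\Big),\frac{x(t+s)-x(t)}s\Big\rangle dt .
$$

Both $x$ and $\nabla f(x)$ are Lipschitz. By dominated convergence the right side tends to $-\int\langle\frac d{dt}(\varphi\nabla f(x)),\dot x\rangle dt$, which is the value of $\omega$ on $\varphi$. Thus $\omega$ is a nonnegative measure of mass at most $C$.

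For a compact interval $I\subset\,]a,b[$ it follows that

$$
\limsup_{s\downarrow0}\frac1{s^2}\int_Ie_s\le\omega(I),\qquad \liminf_{s\downarrow0}\frac1s\int_I|w_s|\ge\mathrm{Var}(\dot x;\mathrm{int}\,I). \tag{13}
$$

The second inequality holds because $w_s/s\to\ddot x$ as distributions.

Let $C_0$ be a large constant. Call a pair $(I,\delta)$ *heavy* if $I\subset\,]a,b[$ is a compact interval, $0<\delta\le T$, and

$$
\delta\,\mathrm{Var}(\dot x;\mathrm{int}\,I)^2>C_0\,\omega(I).
$$

The *neighborhood* of the pair is the interval $\{t\in[a,b]:\mathrm{dist}(t,I)\le\delta\}$. We claim that there are no $n+2$ heavy pairs with pairwise disjoint neighborhoods.

Suppose that $(I_j,\delta_j)$ are such pairs. Choose positive numbers $V_j<\mathrm{Var}(\dot x;\mathrm{int}\,I_j)$ and $m_j>\omega(I_j)$ with $\delta_jV_j^2>C_0m_j$. Let $\sigma>0$ be small. Choose $l_j$ as in (11) for the interval $I_j$ and the function $w_{\sigma/\sqrt{m_j}}$. For a point $(c_j)$ on the boundary of the cube $[-1,1]^{n+2}$ put

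$$
s_j=\frac{|c_j|\sigma}{\sqrt{m_j}},\qquad\psi_j=\frac{\mathrm{sign}\,c_j}4\,\frac{w_{s_j}^{(l_j)}}{|w_{s_j}|}\,1_{I_j},\qquad\xi=\sum_j\psi_jw_{s_j}.
$$

The map $z\mapsto z^{(l)}z/|z|$ is Lipschitz, the map $s\mapsto w_s$ is continuous into $L^1(I_j)$, and $w_0=0$. Therefore $\xi\in L^1$ is a continuous odd function of $(c_j)$. By the Borsuk–Ulam theorem, a continuous odd map from this boundary into $R^{n+1}$ has a zero. So we can choose $(c_j)$ for which $\xi$ is balanced.

By Theorem 1, $\kappa=O(\sigma^{2/3})$ uniformly in $(c_j)$. For small $\sigma$ the intervals $I_j+s_j$ are disjoint and lie in $[a,b]$. Hence Lemma 3 applies, with $\bar s\kappa^2=O(\sigma^{7/3})$. By (13), $\int|\psi_j|e_{s_j}\le m_js_j^2\le\sigma^2$. Thus, for small $\sigma$,

$$
\mu\int|h|^2\le(n+3)\sigma^2 .
$$

Now take $j$ with $|c_j|=1$. By (11) and (13),

$$
\Big|\int_{I_j}\xi\Big|\ge\frac{V_j\sigma}{4n\sqrt{m_j}} .
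$$

Lemma 4 gives $\delta_jV_j^2\le Cm_j$, where $C$ does not depend on the pairs. For $C_0\ge C$ this is a contradiction, and the claim is proved.

A family of compact subintervals of $[a,b]$ without $n+2$ disjoint members can be pierced by $n+1$ points. This fact is due to Gallai. For a finite family, take the smallest right end, discard the intervals containing it, and repeat. The general case follows from the compactness of $[a,b]^{n+1}$.

Let $\Sigma$ be a nonempty set of at most $n+1$ points meeting the neighborhoods of all heavy pairs. Let $I$ be an open interval and $0<\delta<\mathrm{dist}(I,\Sigma)$. Then no pair $(I',\delta)$ with $I'\subset I$ is heavy. Letting $I'$ exhaust $I$ and $\delta$ tend to $\mathrm{dist}(I,\Sigma)$, we obtain (3), and then (4).

Near a corner $t\notin\Sigma$ the velocity has bounded variation, so $\omega(\{t\})=\langle\nabla f(x(t)),W\rangle$. Shrinking $I$ to $t$ in (3) gives (5). □

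*Proof of Theorem 3.* Constants may now also depend on $U$ in the first case and on $g$ in the second.

*Step 1: the maximum condition.* In the first case let $U'$ consist of the velocities that $x$ uses on sets of positive measure. In the second case let $U'=R^n$. Put

$$
\Phi(z)=\inf\Big\{\int_a^b\big(g(v)-\langle P,v\rangle\big)dt:\ v\in L^\infty([a,b];U'),\ \int_a^bv\,dt=z\Big\}.
$$

This function is convex by Lyapunov's theorem. Let $v$ be admissible for $z=B-A$, and mix $v$ and $\dot x$ with the weights $\theta$ and $1-\theta$. By Lemma 1, the derivative of the cost at $\theta=0$ is nonnegative. After an integration by parts, this says that $\dot x$ attains the infimum $\Phi(B-A)$.

The point $B-A$ lies in the relative interior of the domain of $\Phi$, so $\Phi$ has a subgradient $p_0$ there. With $p=p_0+P$, it follows that

$$
\dot x(t)\ \text{ maximizes }\ \langle p(t),u\rangle-g(u)\ \text{ over }U'\qquad\text{for a.e. }t.
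$$

In the second case $p=\nabla g(\dot x)$ is uniformly bounded. For a given $\bar p$, the maximizers form a compact set on which $g=g^{**}$. They are nondegenerate, hence finite in number. By the inverse function theorem, the maximizers for $p$ near $\bar p$ are among the values of finitely many $C^1$ functions $u_i(p)$. These functions have distinct values and satisfy $\nabla g(u_i(p))=p$. We call them *branches*. In the first case the branches are the elements of $U'$.

By Theorem 2, the corners are locally finite in $]a,b[\,\setminus\Sigma$, and between them $\dot x$ locally follows one branch. It therefore suffices to bound the number of corners outside $\Sigma$.

Put $y_i(t)=\langle p(t),u_i\rangle-g(u_i)$, where $u_i=u_i(p(t))$. The branch in use has the largest $y_i$, and

$$
\dot y_i=\langle\nabla f(x),u_i\rangle,\qquad \ddot y_i=\nabla^2f(x)[\dot x,u_i]+\langle\nabla f(x),Du_i\,\nabla f(x)\rangle. \tag{14}
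$$

*Step 2: the corners spread geometrically.* Suppose that there is no bound. The interval $[a,b]$ is a union of at most $2n+2$ intervals on which $\mathrm{dist}(\cdot,\Sigma)$ is affine. By subdividing them we find a sequence of solutions and compact intervals, disjoint from $\Sigma$, on which this distance is affine, whose lengths tend to zero and whose numbers of corners tend to infinity.

Pass to a subsequence and, if necessary, reverse time and replace $g(u)$ by $g(-u)$. We may then assume that $\mathrm{dist}(\cdot,\Sigma)$ increases on these intervals and that $x\to\bar x$ on them. In the second case we may also assume that $p\to\bar p$. We omit the index of the sequence; the symbol $o$ refers to the limit along it.

Among all subsequences and choices of subintervals whose numbers of corners tend to infinity, take one that uses a fixed set of branches $u_1,\dots,u_k$ with the least possible $k$. By minimality there is $N_0$ such that, far enough along the sequence, every open subinterval containing $N_0$ corners uses all $k$ branches.

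Translate time so that our intervals start at $0$. Then $\mathrm{dist}(t,\Sigma)\ge t$. By (5), at a corner $t$ leading from branch $i$ to branch $j$,

$$
\dot y_j(t)-\dot y_i(t)\ge ct. \tag{15}
$$

Put $t_0=0$ and choose corners $t_1<\dots<t_m$, with $m\to\infty$, so that each $]t_{r-1},t_r[$ uses all the branches. Every difference $y_i-y_j$ has a zero in each of these intervals. Its second derivative is bounded, so Rolle's theorem gives

$$
|\dot y_i-\dot y_j|\le C(t_{r+2}-t_r),\qquad|y_i-y_j|\le C(t_{r+2}-t_r)^2\qquad\text{on }[t_r,t_{r+2}]. \tag{16}
$$

From (15) and (16) we get $t_{r+2}\ge(1+c)t_r$. Therefore

$$
t_2=o(t_{m-1}). \tag{17}
$$

*Step 3: an energy inequality.* Let $\bar u_i$ be the limits of the branches. By (14) and (16), the vectors $\bar u_i-\bar u_j$ are orthogonal to $\nabla f(\bar x)$. By (S), the symmetric matrix $\mathcal A_{ij}=-\nabla^2f(\bar x)[\bar u_i,\bar u_j]$ is positive semidefinite on the space

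$$
H=\Big\{z\in R^k:\sum_iz_i=0\Big\}.
$$

Let $\lambda(t)\in R^k$ be the coordinate vector of the branch in use, and let $y=(y_1,\dots,y_k)$. Then (14) reads $\ddot y=\gamma-\mathcal A\lambda+o(1)$, uniformly in $t$, with a fixed vector $\gamma$.

Let $\lambda^*$ maximize $\langle\gamma,\lambda\rangle-\frac12\langle\mathcal A\lambda,\lambda\rangle$ over the standard simplex. Put

$$
\zeta=\gamma-\mathcal A\lambda^*,\qquad z(t)=\int_0^t(\lambda-\lambda^*)\,d\tau\in H .
$$

Then $\langle\zeta,\dot z\rangle\le0$. Integrating the equation for $\ddot y$ and using (16) at $t=0$, we obtain

$$
\dot y(t)=\dot y_1(0)\,(1,\dots,1)+t\zeta-\mathcal Az(t)+O(t_2)+o(t). \tag{18}
$$

The function $D=\max_iy_i-\langle\lambda^*,y\rangle$ is Lipschitz and nonnegative, and $D(0)=O(t_2^2)$. Away from the corners,

$$
\dot D=\langle\dot y,\dot z\rangle\le-\frac12\frac d{dt}\langle\mathcal Az,z\rangle+O(t_2)+o(t).
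$$

Let $t'\in[t_{m-1},t_m]$. Integration and (17) give $\langle\mathcal Az,z\rangle=o(t'^2)$ on $[0,t']$. By the Cauchy–Schwarz inequality for $\mathcal A$ on $H$, we have $(\mathcal Az)_i-(\mathcal Az)_j=o(t')$ there. Now (18) becomes

$$
\dot y_i(t)-\dot y_j(t)=t(\zeta_i-\zeta_j)+o(t'),\qquad0\le t\le t'. \tag{19}
$$

First take for $t'$ a zero of $y_i-y_j$ in $]t_{m-1},t_m[$. Integrating (19) over $[0,t']$, we get

$$
0=\tfrac12t'^2(\zeta_i-\zeta_j)+o(t'^2).
$$

Hence $\zeta_i=\zeta_j$ for all $i,j$. Next take $t=t'=t_{m-1}$ in (19). We obtain $\dot y_i-\dot y_j=o(t_{m-1})$ at the corner $t_{m-1}$, contrary to (15). □

## 6 Proof of Theorem 4

After a translation, an orthogonal change of coordinates and a multiplication of $f$ by a positive number, we may assume that $\nabla f(0)=\mathbf e_1$. Here $\mathbf e_1,\mathbf e_2$ are the first two coordinate vectors. In this section the constants depend only on $f$ and $\alpha$, and $0<r\le1$.

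For $m\ge1$ put

$$
I_m=\,]r(m+1)^{-\alpha},rm^{-\alpha}[\,,\qquad u_m=m^{2-\alpha}\mathbf e_1+(-1)^m\mathbf e_2,\qquad I_{-m}=-I_m,\qquad u_{-m}=-u_m .
$$

Define $x$ on $[-r,r]$ by $x(0)=0$ and $\dot x=u_m$ on $I_m$, $m\ne0$. Its velocity has the required jumps. The first component of the velocity is a nondecreasing function of time, and

$$
|u_l^{(1)}-u_m^{(1)}|\ge c|m|^{1-\alpha},\qquad l\ne m. \tag{20}
$$

Let $p(t)=\int_0^t\nabla f(x)d\tau$. The function $\langle p(t),u_m\rangle-f(x(t))$ is constant on $I_m$, and we define $g(u_m)$ to be this constant. Put $g(\pm\mathbf e_2)=-f(0)$ and $g=+\infty$ at all other points. The set $\{g<\infty\}$ is countable and compact, and $g$ is continuous on it.

Consider the Weierstrass function

$$
E(t,u)=g(u)-g(\dot x(t))-\langle p(t),u-\dot x(t)\rangle .
$$

By the definition of $g$, for any $t'\in I_l$,

$$
E(t,u_l)=\int_t^{t'}\langle\nabla f(x(\tau)),u_l-\dot x(\tau)\rangle\,d\tau .
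$$

For $\tau\in I_m$, $m\ne l$, the integrand equals $u_l^{(1)}-u_m^{(1)}+O(r|m|^{-\alpha})$. If $r$ is small, (20) shows that it has the sign of $t'-\tau$ and absolute value at least $c|m|^{1-\alpha}$. Consequently

$$
E(t,u)\ge c|m|^{1-\alpha}\,\mathrm{dist}(t,\partial I_m),\qquad t\in I_m,\ u\ne u_m. \tag{21}
$$

For $u=\pm\mathbf e_2$ this follows by continuity.

Let $x+h$ be a curve of finite cost with $h(\pm r)=0$. Denote by $\kappa_m$ the measure of $\{t\in I_m:\dot h(t)\ne0\}$. The integral of $\mathrm{dist}(t,\partial I_m)$ over this set is at least $\kappa_m^2/4$. Integration by parts, Taylor's formula and (21) give

$$
\begin{aligned}
J(x+h)-J(x)&=\int E(t,\dot x+\dot h)\,dt+\int\big(f(x+h)-f(x)-\langle\nabla f(x),h\rangle\big)dt\\
&\ge c\sum_{m\ne0}|m|^{1-\alpha}\kappa_m^2-C\int|h|^2dt .
\end{aligned}
$$

Since $|\dot h|\le3$ and $h(r)=0$, we have $|h|\le3(\kappa_1+\dots+\kappa_m)$ on $I_m$ for $m\ge1$. The length of $I_m$ is at most $\alpha rm^{-\alpha-1}$. By the Cauchy–Schwarz inequality,

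$$
\int_0^r|h|^2dt\le Cr\sum_{m\ge1}m^{-\alpha}\sum_{i=1}^m\kappa_i^2\le Cr\sum_{i\ge1}i^{1-\alpha}\kappa_i^2 .
$$

The interval $[-r,0]$ is treated in the same way. Hence, for small $r$, we have $J(x+h)>J(x)$ unless all $\kappa_m$ vanish. Thus $x$ is the unique solution with its boundary values. □
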